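\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{cite,amsmath,amssymb,amsthm}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{conjecture}{Conjecture}

\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\oa}{\overline{a}}

\begin{document}

\title{Sequence Reconstruction for Binary Codes of Distance $d$ under at Most $t$ Deletions Takes $\Theta(t/d)$ Uniform Reads}
\author{Claude}
\date{Autonomous unpublished manuscript}
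\maketitle

\begin{abstract}
In Levenshtein's sequence reconstruction problem an adversary chooses the reads. For binary codes of length $n$ and Levenshtein distance $d$ under $t$ deletions, the number of reads needed then has order $n^{t-d}$ when $d$ and $t$ are fixed. We determine the order of this number when the reads are instead drawn independently and uniformly from the set of distinct channel outputs. Under at most $t$ deletions, for all $1\leq d\leq t\leq n$, we prove that $O(t/d)$ reads recover every codeword of every binary code of distance $d$ with probability at least $2/3$, and that some such code requires $\Omega(t/d)$ reads. The same holds under exactly $t$ deletions when $t\leq n/20$. In the same ranges, the largest fraction of the bigger of two deletion balls that their intersection can occupy, for centers at distance at least $d$, is $1-\Theta(d/t)$. All implied constants are absolute.
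\end{abstract}

\section{Introduction}
\IEEEPARstart{H}{ow} many noisy copies of a codeword does a receiver need in order to identify it? Levenshtein~\cite{L1,L2} gave this question a combinatorial form, and storage media that return many reads of the same data have made it a practical one. Suppose that a binary code has length $n$ and Levenshtein distance $d$, and that each read loses $t$ symbols. Let $N(n,d,t)$ be the largest number of outputs that two codewords can share. Then any $N(n,d,t)+1$ distinct reads identify the codeword.

Levenshtein computed $N(n,1,t)$, and Gabrys and Yaakobi~\cite{Gabrys} computed $N(n,2,t)$. Pham, Goyal, and Kiah~\cite{Pham} found the leading term for all fixed $d$ and $t$. Wang, Fang, Li, and Fu~\cite{Wang}, whose paper is our starting point, proved that $N(n,3,4)=20n-166$ for $n\geq13$ and conjectured a formula for $N(n,3,t)$. Later work treats larger alphabets~\cite{WangQ,Sun}, centers with a restricted number of runs~\cite{Sun}, and the intersection sizes just below the maximum~\cite{Shang}.

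These results leave two things undecided. First, they concern the worst possible set of reads, and say nothing about a typical set. Second, they bound the intersection without reference to the sizes of the two balls. The extremal pairs in~\cite{Wang} are almost alternating, so their balls are unusually large. When $t$ is proportional to $n$, most sequences may have far fewer than $N(n,d,t)$ outputs altogether (Remark~\ref{rem1}).

We address both points, uniformly in $n$, $d$, and $t$. Our results hold for at most $t$ deletions whenever $1\leq d\leq t\leq n$, and for exactly $t$ deletions when in addition $t\leq n/20$. We show that $O(t/d)$ reads, sampled uniformly from the ball, recover every codeword of every code of distance $d$ with probability at least $2/3$. We also show that an intersection always misses a fraction $\Omega(d/t)$ of the larger ball. Both orders are optimal. In particular, a constant number of reads suffices for every code whose distance is proportional to its length. Our decoder searches the code exhaustively, and we make no claim of efficiency.

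Junnila, Laihonen, and Lehtil\"a~\cite{JLL1} studied a probabilistic form of Levenshtein's problem for substitutions. For deletions, they point out in~\cite{JLL2} that a uniformly random output differs from the output of a uniformly random deletion pattern. We use uniformly random outputs, because Levenshtein's problem counts each output once. Random patterns lead to trace reconstruction~\cite{Batu}, which behaves very differently. At constant deletion probability, a recent preprint gives a superpolynomial lower bound for uncoded sequences~\cite{OpenAI}, whereas our bound for $d=1$ is $O(t)$. In that model, a constant number of traces is known to suffice for specially designed codes~\cite{BLS}.

Our proof balances the affinity between two distributions against the number of competing hypotheses. This strategy goes back to Le Cam~\cite{LeCam} and Birg\'e~\cite{Birge}. The main new ingredient is a weight on common subsequences that controls both quantities with no dependence on $n$.

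Section~\ref{sec2} gives the definitions and states the results. Sections~\ref{sec3} and~\ref{sec4} prove the lower and upper bounds, and Section~\ref{sec5} lists open problems. Some elementary counting lemmas are proved in the appendices.

\section{Definitions and Preliminaries}
\label{sec2}

All sequences are binary, and $\mathbb{F}_2=\{0,1\}$. We write $|\bx|$ for the length of $\bx$, $r(\bx)$ for its number of runs, $\oa$ for the complement of a symbol $a$, and $a^k$ for $k$ copies of $a$. Let $D_s(\bx)$ be the set of subsequences of $\bx$ of length $|\bx|-s$. It is empty unless $0\leq s\leq|\bx|$. Put $D_{\leq s}(\bx)=\bigcup_{i\leq s}D_i(\bx)$. For $\bx,\by\in\mathbb{F}_2^n$, the \emph{Levenshtein distance} $d_L(\bx,\by)$ is the least $s$ with $D_s(\bx)\cap D_s(\by)\neq\emptyset$. A code $\cC\subseteq\mathbb{F}_2^n$ \emph{has distance $d$} if distinct codewords are at distance at least $d$. Thus
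\begin{equation*}
N(n,d,t)=\max\{|D_t(\bx)\cap D_t(\by)|:\bx,\by\in\mathbb{F}_2^n,\ d_L(\bx,\by)\geq d\}.
\end{equation*}
For comparison with our results, we recall the general bounds on this quantity.

\begin{theorem}[Pham, Goyal, and Kiah~\cite{Pham}; Sun and Ge~\cite{Sun}]
\label{thm-known}
For $1\leq d\leq t<n$ and $n\geq4d-2$,
\begin{equation*}
\binom{2d}{d}\max_{\bz\in\mathbb{F}_2^{n-4d+2}}|D_{t-d}(\bz)|\leq N(n,d,t)\leq\binom{2d}{d}\binom{n-d}{t-d}.
\end{equation*}
\end{theorem}

Our proofs use the following two classical facts about subsequences.

\begin{proposition}[Chase~\cite{Chase}]
\label{prp-chase}
For every sequence $\bz$ and every $s$, we have $|D_s(\bz)|^2\geq|D_{s-1}(\bz)|\,|D_{s+1}(\bz)|$.
\end{proposition}

\begin{proposition}[{\cite[Chapter 6]{Lothaire}}]
\label{prp-simon}
A sequence of length $n$ is determined by $n$ and its set of subsequences of length $\lfloor n/2\rfloor+1$.
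\end{proposition}

We treat two models together. In the \emph{cumulative model} the ball of $\bx$ is $\cB(\bx)=D_{\leq t}(\bx)$. In the \emph{exact model} it is $\cB(\bx)=D_t(\bx)$. We assume that
\begin{equation}
1\leq d\leq t\leq n,\qquad\text{and}\qquad t\leq n/20\ \text{ in the exact model.}
\label{eq-range}
\end{equation}
A \emph{uniform read} of $\bx$ is a uniformly random element of $\cB(\bx)$. Different reads are independent.

\begin{definition}
In either model, $K_\eta(n,d,t)$ is the least $K$ with the following property: every code $\cC\subseteq\mathbb{F}_2^n$ of distance $d$ has a decoder that, for every $\bx\in\cC$, returns $\bx$ from $K$ uniform reads of $\bx$ with probability at least $1-\eta$. The relative intersection number is
\begin{equation*}
\nu(n,d,t)=\max\left\{\frac{|\cB(\bx)\cap\cB(\by)|}{\max\{|\cB(\bx)|,|\cB(\by)|\}}:\bx,\by\in\mathbb{F}_2^n,\ d_L(\bx,\by)\geq d\right\}.
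\end{equation*}
\end{definition}

The letters $c$ and $C$ denote positive absolute constants, which may change from line to line unless they carry a subscript. Our main result is the following.

\begin{theorem}
\label{thm-main}
In both models, for all $n,d,t$ satisfying~\eqref{eq-range},
\begin{equation*}
c\,\frac{t}{d}\leq K_{1/3}(n,d,t)\leq C\,\frac{t}{d}
\qquad\text{and}\qquad
c\,\frac{d}{t}\leq1-\nu(n,d,t)\leq C\,\frac{d}{t}.
\end{equation*}
For $0<\eta\leq1/3$ we have $K_\eta(n,d,t)\leq C(t/d)\ln(1/\eta)$. If $d\leq t/64$, then also $K_\eta(n,d,t)\geq c(t/d)\ln(1/\eta)$.
\end{theorem}

The same decoder needs far fewer reads if the codewords have many runs.

\begin{theorem}
\label{thm-runs}
There is an absolute constant $C_0$ such that the following holds in the exact model under~\eqref{eq-range}. If a code has distance $d$ and each codeword has at least $C_0t$ runs, then $C\ln(2t/d)$ uniform reads suffice to recover every codeword with probability at least $2/3$.
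\end{theorem}

\begin{remark}
\label{rem1}
We make three comments on Theorem~\ref{thm-main}.
\begin{itemize}
\item The bound on $\nu$ applies to adversarial reads. Let $\bx$ be a codeword and let $Y\subseteq\cB(\bx)$ satisfy $|Y|>(1-cd/t)|\cB(\bx)|$. Among the codewords whose balls contain $Y$, the codeword $\bx$ then has strictly the smallest ball.
\item Such a set $Y$ exists for every codeword, while a set of $N(n,d,t)+1$ distinct reads may not. Fix $d$ and let $t=\lfloor n/20\rfloor$. Almost every $\bx$ has at most $0.51n$ runs, and $|D_t(\bx)|\leq\binom{r(\bx)+t-1}{t}$ by~\cite{L0}. This is exponentially smaller than the lower bound in Theorem~\ref{thm-known}, which is at least $\binom{n-t-3d+2}{t-d}$.
\item The exact model needs some restriction on $t$. For example, \cite[Appendix A]{Wang} gives two sequences of length $8$ at distance $3$ whose $4$-deletion balls are both $\mathbb{F}_2^4$. No number of reads separates them.
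\end{itemize}
\end{remark}

\section{The lower bound}
\label{sec3}

In contrast to the almost alternating pairs of~\cite{Wang}, the pairs that are hard for uniform reads can be taken to have only two runs.

\begin{theorem}
\label{thm-lower}
In both models, under~\eqref{eq-range}, we have $\nu(n,d,t)\geq1-32d/t$ and $K_{1/3}(n,d,t)\geq ct/d$. If $d\leq t/64$ and $0<\eta\leq1/3$, then
\begin{equation*}
K_\eta(n,d,t)\geq\frac{t}{64d}\ln\frac{1}{2\eta}.
\end{equation*}
\end{theorem}

\begin{proof}
For the first claim we may assume $d\leq t/32$. Let $n_1=\lfloor(n-d)/2\rfloor$ and $n_2=\lceil(n-d)/2\rceil$, and put
\begin{equation*}
\bx=0^{n_1+d}1^{n_2},\qquad\by=0^{n_1}1^{n_2+d}.
\end{equation*}
Their longest common subsequence is $0^{n_1}1^{n_2}$, so $d_L(\bx,\by)=d$.

In the exact model $n_1,n_2\geq t$. Each ball has $t+1$ elements, and $t+1-d$ of them are common. In the cumulative model $n_1,n_2\geq t/4$. Deleting up to $t/4$ symbols from each run shows that each ball has at least $t^2/16$ elements. An element $0^i1^j$ of $\cB(\bx)\setminus\cB(\by)$ has $n_1<i\leq n_1+d$ and $n_2-t\leq j\leq n_2$, so there are at most $2dt$ of them. The same holds with $\bx$ and $\by$ exchanged. In both models, therefore, the intersection occupies a fraction $\rho\geq1-32d/t$ of the larger ball.

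Now use the code $\{\bx,\by\}$ with $K$ reads. On each $K$-tuple of common outputs, a decoder is wrong for at least one of the two codewords. The two error probabilities thus sum to at least $\rho^K$. If $d\leq t/64$, then $\rho\geq e^{-64d/t}$, which gives the bound on $K_\eta$. If $d>t/64$, then the claim on $K_{1/3}$ follows from $K_{1/3}\geq1$.
\end{proof}

\section{The upper bound}
\label{sec4}

Fix one of the two models and a triple satisfying~\eqref{eq-range}. Put
\begin{equation*}
\eps=\frac{d}{25t},\qquad L=\lceil n/2\rceil,\qquad J=\lceil40\ln(1000/\eps)\rceil.
\end{equation*}

\begin{theorem}
\label{thm-upper}
In both models, under~\eqref{eq-range}, we have $\nu(n,d,t)\leq1-c\eps$ and $K_{1/3}(n,d,t)\leq C/\eps$.
\end{theorem}

Theorem~\ref{thm-main} follows from Theorems~\ref{thm-lower} and~\ref{thm-upper}, because a majority vote over $O(\ln(1/\eta))$ independent decodings reduces the error probability from $1/3$ to $\eta$.

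Distinct sequences of length $n$ have distinct balls. This is clear in the cumulative model and follows from Proposition~\ref{prp-simon} in the exact model. Hence $\nu<1$ and $K_{1/3}<\infty$ for each triple. By adjusting constants, \emph{we assume from now on, including in the appendices, that $n\geq4000$.}

The plan is as follows. A common read of $\bx$ and $\by$ aligns the two sequences, and we give it a weight that measures how much they differ along this alignment. Lemmas~\ref{lm-moment} and~\ref{lm-kappa} show that common reads of large weight are rare. Lemma~\ref{lm-count} shows that a given read has small weight for only a few codewords, once a regularity condition is imposed.

\subsection{Embeddings and weights}

The \emph{embedding} of a subsequence $\bu$ in $\bx$ is the leftmost one: each symbol is matched as early as possible. The \emph{residual} $\bx_\bu$ is the suffix of $\bx$ after the last matched position. Let $G_s(\bz)$ denote $|D_{\leq s}(\bz)|$ in the cumulative model and $|D_s(\bz)|$ in the exact model. By the prefix decomposition used in~\cite{L2,Gabrys,Wang}, the number of elements of $\cB(\bx)$ with prefix $\bu$ is
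\begin{equation}
G_s(\bx_\bu),\qquad s=t-(n-|\bu|-|\bx_\bu|)\leq t.
\label{eq-prefix}
\end{equation}
The next two lemmas are proved in Appendix~\ref{app-a}.

\begin{lemma}
\label{lm-growth}
If $\bz'$ is a subsequence of $\bz$, then $G_s(\bz')\leq G_s(\bz)$ for all $s$. Moreover, $t\,G_s(\bz)\geq(r(\bz)-3t)\,G_{s-1}(\bz)$ for $s\leq t$.
\end{lemma}

\begin{lemma}
\label{lm-mono}
There is an absolute constant $\theta\geq1$ with the following property. Let $\bz$ be any sequence in the cumulative model, or a sequence of length at least $0.39n$ in the exact model. Then, for all $s'\leq s\leq t$,
\begin{equation*}
G_{s-1}(\bz)\leq\tfrac54G_s(\bz)\qquad\text{and}\qquad G_{s'}(\bz)\leq\theta G_s(\bz).
\end{equation*}
\end{lemma}

Let $\bw=w_1\cdots w_\ell\in\cB(\bx)$. Put $a_p=\overline{w_{p+1}}$ for $0\leq p<\ell$, and put $a_\ell=w_\ell$, with $a_0=0$ if $\bw$ is empty. The embedding of $\bw$ gives a unique factorization
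\begin{equation*}
\bx=a_0^{\delta_0(\bx)}\,w_1\,a_1^{\delta_1(\bx)}\,w_2\cdots w_\ell\,a_\ell^{\delta_\ell(\bx)}\,\bx^\circ,
\end{equation*}
where the \emph{tail} $\bx^\circ$ does not begin with $a_\ell$. We call $a_p^{\delta_p(\bx)}$ the $p$-th \emph{gap}. The symbols $a_p$ depend only on $\bw$, and $\sum_p\delta_p(\bx)\leq t$.

In the cumulative model all gaps are \emph{active}, and the \emph{head} of $\bx$ is $\bx$ without its tail. In the exact model the active gaps are those with $p<L$, and the head is the prefix of $\bx$ that ends at $w_L$. Reversing all sequences gives a mirror version of each notion, which we mark with a star. The phrase ``in both directions'' refers to a statement together with its mirror version. We say that $\bw$ \emph{covers} $\bx$ if the head has length at least $L$ in both directions. In the exact model this always holds.

\begin{lemma}
\label{lm-dist}
Suppose that $\bw$ covers both $\bx$ and $\by$, and that $\sum_{p\ \mathrm{active}}|\delta_p(\bx)-\delta_p(\by)|\leq s$ in both directions. Then $d_L(\bx,\by)\leq2s$.
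\end{lemma}

\begin{proof}
Shorten each active gap to $\min\{\delta_p(\bx),\delta_p(\by)\}$ symbols. This gives a common subsequence of the two heads that omits at most $s$ symbols from either. The first $L$ symbols of $\bx$ contain a prefix of it of length at least $L-s$, and so do the first $L$ symbols of $\by$. In the same way, the last $n-L$ symbols of $\bx$ and $\by$ have a common subsequence of length at least $n-L-s$. Concatenating the two proves the claim.
\end{proof}

Fix $\bx,\by\in\mathbb{F}_2^n$, and write $\cX=\cB(\bx)\cap\cB(\by)$ and $M=\max\{|\cB(\bx)|,|\cB(\by)|\}$. For $\bw\in\cX$ define
\begin{equation*}
\varrho_p=\frac{|\delta_p(\bx)-\delta_p(\by)|}{1+\min\{\delta_p(\bx),\delta_p(\by)\}},\qquad
\Phi(\bw)=\prod_{p\ \mathrm{active}}\max\Big\{1,\frac{\varrho_p}{\eps}\Big\},\qquad
\kappa(\bw)=\sum_{p\ \mathrm{active},\ p<\ell}|\delta_p(\bx)-\delta_p(\by)|.
\end{equation*}
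When $\varrho_p\neq0$, its denominator is at most $\delta_p(\bx)+\delta_p(\by)$. Hence
\begin{equation}
\sum_{p:\ \varrho_p<2\eps}|\delta_p(\bx)-\delta_p(\by)|\leq4\eps t.
\label{eq-small}
\end{equation}
Let $\Lambda=r(\bx)/t-5$ if $r(\bx)\geq261t$, and let $\Lambda=1$ otherwise. In either case $r(\bx)\leq261\Lambda t$. The \emph{weight} of $\bw$ is
\begin{equation*}
\Omega_\by(\bw)=\Phi(\bw)\,\Phi^*(\bw)\,\Lambda^{\kappa(\bw)+\kappa^*(\bw)}\geq1.
\end{equation*}

\begin{lemma}
\label{lm-moment}
There is an absolute constant $c_1\in(0,1]$ such that $\alpha=c_1\eps$ satisfies
\begin{equation*}
\sum_{\bw\in\cX}\Phi(\bw)^\alpha\leq\sqrt{|\cB(\bx)|\,|\cB(\by)|}.
\end{equation*}
\end{lemma}

\begin{lemma}
\label{lm-kappa}
We have $\sum_{\bw\in\cX}\Lambda^{\kappa(\bw)/4}\leq2M$.
\end{lemma}

Both lemmas also hold for $\Phi^*$ and $\kappa^*$, by reversal.

A read may skip an entire run of $\by$, and its location could then be almost anywhere. We use $J$ auxiliary reads to locate such runs.

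\begin{definition}
Let $\bw,V_1,\ldots,V_J\in\cB(\by)$. An active gap of $\bw$ in $\by$ is \emph{hidden} if $0<p<\ell$, $w_p=w_{p+1}$, and $\delta_p(\by)>0$. Such a gap is a whole run of $\by$, other than the first. It is \emph{witnessed} if, for some $j$, the embedding of $V_j$ in $\by$ matches the first symbol of a run of $V_j$ to the first position of the gap. Given $V_1,\ldots,V_J$, we call $\bw$ \emph{regular for $\by$} if all these $J+1$ sequences lie in $\cB(\by)$, if $\bw$ covers $\by$, and if in both directions the unwitnessed hidden gaps have total length at most $\eps t$.
\end{definition}

\begin{lemma}
\label{lm-regular}
If $W,V_1,\ldots,V_J$ are uniform reads of $\bx$, then $W$ is regular for $\bx$ with probability at least $0.99$.
\end{lemma}

\begin{lemma}
\label{lm-count}
There is an absolute constant $C_1$ with the following property. Let $\cC$ have distance $d$, let $\bw,V_1,\ldots,V_J\in\cB(\bx)$, and let $T\geq1$ be an integer. Then there are at most $2^{C_1T}$ codewords $\by$ for which $\bw$ is regular and $\Omega_\by(\bw)<2^T$.
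\end{lemma}

Lemma~\ref{lm-regular} is proved in Appendix~\ref{app-b}. We first deduce the theorems and then prove the other three lemmas.

\subsection{The proof of Theorems~\ref{thm-upper} and~\ref{thm-runs}}

\begin{proof}[Proof of Theorem~\ref{thm-upper}]
\emph{The bound on $\nu$.} Let $d_L(\bx,\by)\geq d$ and write $|\cX|=(1-\xi)M$. Lemma~\ref{lm-moment} gives $\sum_{\bw\in\cX}(\Phi(\bw)^\alpha-1)\leq\xi M$. So at most $\xi M/(2^\alpha-1)$ elements of $\cX$ have $\Phi\geq2$, and likewise for $\Phi^*$. By Lemma~\ref{lm-regular}, at most $0.02M$ elements of $\cX$ fail to cover one of $\bx$ and $\by$. Any other element would give $d_L(\bx,\by)\leq8\eps t<d$, by~\eqref{eq-small} and Lemma~\ref{lm-dist}. Therefore $1-\xi\leq0.02+2\xi/(2^\alpha-1)$. It follows that, for an absolute constant $c_2>0$,
\begin{equation}
|\cX|\leq(1-c_2\eps)M.
\label{eq-overlap}
\end{equation}

\emph{The decoder.} Let $\cC$ have distance $d$, and let $m$ be a positive multiple of $4$. Name the reads $V_1,\ldots,V_J,W_1,\ldots,W_m$. Call a codeword $\by$ a \emph{candidate} if $\cB(\by)$ contains all the reads and at least $3m/4$ of the $W_i$ are regular for $\by$. The decoder returns a candidate with the smallest ball.

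Suppose that $\bx$ is transmitted. By Lemma~\ref{lm-regular} and Markov's inequality, $\bx$ fails to be a candidate with probability at most $0.04$. Call a codeword $\by\neq\bx$ a \emph{rival} if $|\cB(\by)|\leq|\cB(\bx)|$. If $\bx$ is a candidate, an error requires that some rival be one too.

For $\beta>0$ and a rival $\by$, let $g_\by(\bw)=\Omega_\by(\bw)^\beta$ if $\bw\in\cB(\by)$, and let $g_\by(\bw)=0$ otherwise. Suppose that
\begin{equation}
\E\,g_\by(W_1)\leq\gamma\ \text{ for every rival }\by,\qquad\text{and}\qquad\beta m/2\geq C_1+1.
\label{eq-hyp}
\end{equation}
If a rival $\by$ is a candidate, order the $W_i$ by $\Omega_\by$. At least $m/4$ reads in the lower half are regular for $\by$. Each such read $W_i$ satisfies $\prod_{j\neq i}g_\by(W_j)\geq\Omega_\by(W_i)^{\beta m/2}$. Hence
\begin{equation*}
\mathbf{1}[\by\text{ is a candidate}]\leq\frac4m\sum_{i:\ W_i\text{ regular for }\by}\Omega_\by(W_i)^{-(C_1+1)}\prod_{j\neq i}g_\by(W_j).
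\end{equation*}
For the $i$-th term, condition on $W_i,V_1,\ldots,V_J$. The product has conditional expectation at most $\gamma^{m-1}$. By Lemma~\ref{lm-count},
\begin{equation*}
\sum_{\by:\ W_i\text{ regular for }\by}\Omega_\by(W_i)^{-(C_1+1)}\leq\sum_{T\geq1}2^{C_1T}2^{-(C_1+1)(T-1)}=2^{C_1+1}.
\end{equation*}
Summing over the rivals, we find that~\eqref{eq-hyp} implies
\begin{equation}
\Pr(\text{error})\leq0.04+2^{C_1+3}\gamma^{m-1}.
\label{eq-error}
\end{equation}

\emph{The choice of $\beta$.} Let $\beta=\min\{\alpha/8,c_2\eps/24\}$. For a rival we have $M=|\cB(\bx)|$. Apply H\"older's inequality on $\cX$ to the five functions
\begin{equation*}
\Phi^\alpha,\quad(\Phi^*)^\alpha,\quad\Lambda^{\kappa/4},\quad\Lambda^{\kappa^*/4},\quad1,
\end{equation*}
raised to the powers $\beta/\alpha$, $\beta/\alpha$, $4\beta$, $4\beta$, and $1-2\beta/\alpha-8\beta\geq1/2$. Lemmas~\ref{lm-moment} and~\ref{lm-kappa} and~\eqref{eq-overlap} give
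\begin{equation*}
\E\,g_\by(W_1)\leq2^{8\beta}(1-c_2\eps)^{1/2}\leq e^{-c_2\eps/4}.
\end{equation*}
So some $m=O(1/\eps)$ satisfies~\eqref{eq-hyp} with $\gamma=e^{-c_2\eps/4}$ and makes~\eqref{eq-error} at most $1/3$. Since $J=O(1/\eps)$, the theorem follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm-runs}]
Take $C_0=2^{33}$, so that $n\geq4000$ and $\Lambda\geq2^{32}$. For a rival $\by$ and $\bw\in\cX$, put $\sigma=\kappa(\bw)+\kappa^*(\bw)$. Lemma~\ref{lm-dist} gives $\sigma\geq1$. In the exact model every active gap has $p<\ell$, and $k/\eps\leq\eps^{-k}$ for integers $k\geq1$. Hence $\Omega_\by(\bw)\leq(\Lambda/\eps)^\sigma$. With $\beta=1/(16\log_2(2/\eps))$ this gives
\begin{equation*}
g_\by(\bw)\leq\Lambda^{\sigma/16}\leq\Lambda^{-1/16}\Lambda^{\sigma/8}.
\end{equation*}
By the Cauchy--Schwarz inequality and Lemma~\ref{lm-kappa}, $\E\,g_\by(W_1)\leq2\Lambda^{-1/16}\leq1/2$. By~\eqref{eq-error}, it suffices to take $m=O(1/\beta)$. Both $m$ and $J$ are then $O(\ln(2t/d))$.
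\end{proof}

\subsection{The proof of Lemma~\ref{lm-moment}}

We follow the geometric mean of the two ball sizes down the tree of prefixes. The mean loses mass wherever the residuals of $\bx$ and $\by$ disagree, and this loss pays for the factors of $\Phi^\alpha$.

\emph{Step 1: an identity on the prefix tree.} Append an end marker $\#$ to every element of the two balls. Let $P(\bu)$ and $Q(\bu)$ be the numbers of marked elements of $\cB(\bx)$ and $\cB(\by)$ with prefix $\bu$, and put $R(\bu)=\sqrt{P(\bu)Q(\bu)}$. For a binary sequence $\bu$, define
\begin{equation*}
F(\bu)=R(\bu)-R(\bu0)-R(\bu1)-R(\bu\#).
\end{equation*}
The Cauchy--Schwarz inequality gives $F(\bu)\geq0$.

An \emph{edge} is a pair $(\bv,b)$ with $b\in\{0,1,\#\}$ and $R(\bv b)>0$. Its \emph{gap symbol} $a$ is $\overline{b}$ if $b\neq\#$. If $b=\#$, it is the last symbol of $\bv$, or $0$ if $\bv$ is empty. Let $\delta$ and $\delta'$ be the numbers of leading $a$'s in $\bx_\bv$ and $\by_\bv$. Define
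\begin{equation*}
\omega(\bv,b)=\max\left\{1,\frac{|\delta-\delta'|}{\eps(1+\min\{\delta,\delta'\})}\right\}^{\alpha},
\end{equation*}
except that in the exact model we set $\omega(\bv,b)=1$ when $|\bv|\geq L$.

For $R(\bu)>0$, let $\Psi(\bu)$ be the product of $\omega$ along the path from the empty sequence to $\bu$. Prefixes with $R(\bu)=0$ contribute nothing to the sums below. The function $\Psi$ is nondecreasing along paths, and $\Psi(\bw\#)=\Phi(\bw)^\alpha$ for $\bw\in\cX$. Telescoping gives
\begin{equation}
\sum_{\bw\in\cX}\Phi(\bw)^\alpha=\sqrt{|\cB(\bx)|\,|\cB(\by)|}-\sum_\bu\Psi(\bu)F(\bu)+\sum_{(\bv,b)}\Psi(\bv)\big(\omega(\bv,b)-1\big)R(\bv b).
\label{eq-tree}
\end{equation}
It suffices to show that the last sum is at most $\sum_\bu\Psi(\bu)F(\bu)$.

\emph{Step 2: grouping the edges.} Assign an edge $(\bv,b)$ with $\omega(\bv,b)>1$ to the \emph{group} $(\bu,a)$, where $a$ is its gap symbol, $e=\min\{\delta,\delta'\}$, and $\bu=\bv a^e$.

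Fix a nonempty group. Exactly one of $\bx_\bu$ and $\by_\bu$ begins with $a$. By symmetry, assume that it is $\bx_\bu$, and that it has exactly $\Delta\geq1$ leading $a$'s. Let $E$ be the largest value of $e$ in the group, and write $\bu=\bv_Ea^E$. For $-\Delta\leq e\leq E$, put
\begin{equation*}
\bv_e=\bv_Ea^{E-e},\qquad p_e=P(\bv_e\oa)+P(\bv_e\#),\qquad q_e=Q(\bv_e\oa)+Q(\bv_e\#).
\end{equation*}
Thus $\bv_0=\bu$ and $\bv_{-1}=\bu a$. Every edge of the group is $(\bv_e,\oa)$ or $(\bv_e,\#)$ for some $0\leq e\leq E$, and its value of $\omega$ is
\begin{equation*}
\omega_e=\max\left\{1,\frac{\Delta}{\eps(e+1)}\right\}^\alpha.
\end{equation*}
In Steps 3 and 4 we prove that
\begin{equation}
\sum_{e=0}^E(\omega_e-1)\sqrt{p_eq_e}\leq\frac H3,\qquad\text{where }H=\sum_{e=-1}^EF(\bv_e).
\label{eq-local}
\end{equation}

Let us check that~\eqref{eq-local} suffices. For $e\geq1$, both residuals of $\bv_e$ begin with $a$, so $\omega(\bv_e,a)=1$. Hence $\Psi$ is constant on $\bv_E,\ldots,\bv_0$, and it is no smaller at $\bv_{-1}$. Also $R(\bv_e\oa)+R(\bv_e\#)\leq\sqrt{p_eq_e}$. So the group contributes at most $\frac13\sum_{e=-1}^E\Psi(\bv_e)F(\bv_e)$ to the last sum in~\eqref{eq-tree}.

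A given sequence occurs among $\bv_{-1},\ldots,\bv_E$ for at most three groups. It equals $\bv_{-1}$ for at most one group. If its two residuals begin with the same symbol, it is never $\bv_0$, and it is a $\bv_e$ with $e\geq1$ for at most one group. Otherwise it is never a $\bv_e$ with $e\geq1$, and it is $\bv_0$ for at most two groups. Summing over the groups therefore proves the lemma.

\emph{Step 3: comparing the counts.} We claim that
\begin{align}
&p_e\leq\theta p_{e'}\quad(e\geq e'\geq-\Delta),\qquad q_e\leq\theta q_{e'}\quad(e\geq e'\geq0),\qquad p_{-1}\geq\tfrac45p_0,\label{eq-m1}\\
&Q(\bu a)\leq q_0,\qquad q_{-1}\leq\tfrac59q_0.\label{eq-m2}
\end{align}
In the exact model, $|\bv_E|<L$ and $E+\Delta\leq t$, because $\bv_E$ starts an edge of the group. So $|\bv_e\oa|\leq L+t$ for all $e\geq-\Delta$. The marked terms in $p_e$ and $q_e$ then vanish, and every nonzero term has a residual of length at least $n-L-2t\geq0.39n$. Thus Lemma~\ref{lm-mono} applies to these terms in both models.

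The sequences $\bv_e\oa$ with $e\geq-\Delta$ either all fail to embed in $\bx$, or all have the same residual in $\bx$. The same is true in $\by$ for $e\geq0$. Lowering $e$ by one raises $s$ in~\eqref{eq-prefix} by one, and it cannot decrease the marked terms in these ranges. So Lemma~\ref{lm-mono} gives~\eqref{eq-m1}.

For~\eqref{eq-m2} we may assume that $\by_\bu$ is nonempty, so that it begins with $\oa$. The map $\bu a\bz\mapsto\bu\oa\bz$ then sends elements of $\cB(\by)$ injectively to elements of $\cB(\by)$. This proves $Q(\bu a)\leq q_0$, and also
\begin{equation*}
Q(\bu\oa\,\oa)+Q(\bu\oa\#)\geq q_{-1}.
\end{equation*}
If $q_{-1}>0$, then $\bu a$ and $\bu\oa a$ have the same residual in $\by$, and Lemma~\ref{lm-mono} gives
\begin{equation*}
Q(\bu\oa a\oa)+Q(\bu\oa a\#)\geq\tfrac45q_{-1}.
\end{equation*}
The four terms on the left of these two inequalities count disjoint sets of sequences with prefix $\bu\oa$. Hence $q_0\geq\frac95q_{-1}$, which completes~\eqref{eq-m2}.

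\emph{Step 4: the local inequality.} Rescale $P$ and $Q$ so that $P(\bv_E)=Q(\bv_E)=1$. This multiplies both sides of~\eqref{eq-local} by the same factor and preserves~\eqref{eq-m1} and~\eqref{eq-m2}. The prefixes $\bv_e\oa$ and $\bv_e\#$ for $-1\leq e\leq E$, together with $\bu aa$, partition the marked sequences that begin with $\bv_E$. By telescoping, the sum of $R$ over these classes is $1-H$. For any union $A$ of classes, the Cauchy--Schwarz inequality gives
\begin{equation*}
1-H\leq\sqrt{P(A)Q(A)}+\sqrt{(1-P(A))(1-Q(A))}\leq1-\tfrac12\big(\sqrt{P(A)}-\sqrt{Q(A)}\big)^2.
\end{equation*}
With $h=\sqrt{2H}$, this says that
\begin{equation}
\big|\sqrt{P(A)}-\sqrt{Q(A)}\big|\leq h.
\label{eq-hell}
\end{equation}

By~\eqref{eq-m1}, \eqref{eq-m2}, and~\eqref{eq-hell},
\begin{equation*}
\sqrt{4/5}\,\sqrt{p_0}\leq\sqrt{p_{-1}}\leq\sqrt{q_{-1}}+h\leq\sqrt{5/9}\,(\sqrt{p_0}+h)+h.
\end{equation*}
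Hence $\sqrt{p_0}\leq12h$. Next, $P(\bu a)\geq p_{-1}+\cdots+p_{-\Delta}\geq\Delta p_0/\theta$, while
\begin{equation*}
\sqrt{P(\bu a)}\leq\sqrt{Q(\bu a)}+h\leq\sqrt{q_0}+h\leq14h.
\end{equation*}
Let $\widehat q$ be the sum of $q_e$ over $0\leq e\leq\min\{E,\Delta-1\}$. By~\eqref{eq-m1} and~\eqref{eq-hell}, $\sqrt{\widehat q}\leq\sqrt{\theta\Delta p_0}+h$. We have therefore shown that
\begin{equation}
\Delta p_0\leq CH\qquad\text{and}\qquad\widehat q\leq CH.
\label{eq-top}
\end{equation}

Put $Z=\Delta/\eps$. Since $\alpha\leq1/25$, comparison with integrals gives
\begin{align*}
\sum_{e\geq0}(\omega_e-1)&\leq\int_0^Z\big((Z/s)^\alpha-1\big)\,ds=\frac{\alpha Z}{1-\alpha}\leq2\alpha Z,\\
\sum_{e\geq0}(\omega_e-1)^2&\leq\int_0^Z\big((Z/s)^\alpha-1\big)^2\,ds=\frac{2\alpha^2Z}{(1-\alpha)(1-2\alpha)}\leq4\alpha^2Z.
\end{align*}
By the Cauchy--Schwarz inequality and~\eqref{eq-top}, the terms of~\eqref{eq-local} with $e<\Delta$ sum to at most
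\begin{equation*}
\sqrt{\theta p_0\cdot4\alpha^2Z\cdot\widehat q}\leq C(\alpha/\eps)H.
\end{equation*}
For $e\geq\Delta$ we have $p_e\leq\theta p_0$ and $q_e\leq\theta\widehat q/\Delta$, so $\sqrt{p_eq_e}\leq CH/\Delta$. These terms sum to at most $2\alpha Z\cdot CH/\Delta$, which is again at most a constant times $(\alpha/\eps)H$. Taking $c_1=\alpha/\eps$ small enough proves~\eqref{eq-local}. \qed

\subsection{The proof of Lemma~\ref{lm-kappa}}

We use the branching at disagreements that underlies the intersection bounds in~\cite{Pham,Alon,Sun}. We may assume that $\Lambda\geq256$ and $\cX\neq\emptyset$. One deletion removes at most two runs, so $r(\by)\geq r(\bx)-2t$. By Lemma~\ref{lm-growth}, both $G_{t-i}(\bx)$ and $G_{t-i}(\by)$ are at most $\Lambda^{-i}M$ for all $i\geq0$.

Scan $\bx$ and $\by$ from the left. When the current symbols agree, advance in both. When they differ, choose one of the two sequences and discard its current symbol. Each $\bw\in\cX$ determines such a scan: in each gap $p<\ell$, we discard the $|\delta_p(\bx)-\delta_p(\by)|$ surplus copies of $a_p$. No discarded position is used by $\bw$.

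If $\kappa(\bw)\geq k$, this scan makes at least $k$ choices. Fix one of the $2^k$ possibilities for the first $k$ choices. They determine $k$ discarded positions, of which $i\geq k/2$ lie in the same sequence. Every $\bw$ making these choices is a subsequence of that sequence with those $i$ positions removed. By Lemma~\ref{lm-growth}, there are at most $\Lambda^{-k/2}M$ such $\bw$. Hence
\begin{equation*}
\sum_{\bw\in\cX}\Lambda^{\kappa(\bw)/4}\leq\sum_{k\geq0}\Lambda^{k/4}\,2^k\Lambda^{-k/2}M\leq2M,
\end{equation*}
as required. \qed

\subsection{The proof of Lemma~\ref{lm-count}}

We describe each codeword approximately, but accurately enough for the distance of the code to make the description unique. We then count the descriptions.

\emph{Step 1: the description.} Let $\by$ be a codeword counted in the lemma. Put $\Delta_p=\delta_p(\by)-\delta_p(\bx)$ and $\lambda=\eps t/T$. Since $\Phi(\bw)<2^T$, fewer than $T$ active gaps have $\varrho_p\geq2\eps$. Call an active gap \emph{recorded} if $\varrho_p\geq2\eps$, if $|\Delta_p|\geq\lambda$, and if it is not an unwitnessed hidden gap of $\by$. For a recorded gap, let $j_p$ be $\Delta_p/\lambda$ rounded toward zero. For the other active gaps let $j_p=0$. By~\eqref{eq-small} and regularity,
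\begin{equation*}
\sum_{p\ \mathrm{active}}|\Delta_p-j_p\lambda|\leq4\eps t+T\lambda+\eps t=6\eps t.
\end{equation*}
Suppose that two codewords have the same vector $(j_p)$ in both directions. By Lemma~\ref{lm-dist}, their distance is at most $24\eps t<d$, so they are equal. It therefore suffices to show that at most $2^{CT}$ vectors $(j_p)$ occur in one direction.

Call a gap \emph{of the first kind} if $\delta_p(\bx)>0$ or $p=\ell$, and \emph{of the second kind} otherwise. This division does not depend on $\by$.

\emph{Step 2: gaps of the first kind.} Put $\mu_p=T(\delta_p(\bx)+1)/t$. The sum of $\mu_p$ over gaps of the first kind is at most $T(2t+1)/t\leq3T$. Since $\varrho_p/\eps\geq|j_p|/\mu_p$, we have $\prod_p\max\{1,|j_p|/\mu_p\}<2^T$. The number of integer vectors on these gaps with this property is at most
\begin{equation*}
4^T\prod_p\Big(1+2\sum_{j\geq1}\min\{1,(\mu_p/j)^2\}\Big)\leq4^T\prod_p(1+4\mu_p)\leq4^Te^{12T}.
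\end{equation*}

\emph{Step 3: lengths of gaps of the second kind.} Suppose that $k\geq1$ gaps of the second kind are recorded. Then $k<T$ and $k\leq t$. Each of them contributes at least $1$ to $\kappa(\bw)$. Each also contributes to $\Phi(\bw)$ the factor $\delta_p(\by)/\eps\geq\max\{1/\eps,t/T\}$. Hence
\begin{equation}
\Lambda^k\leq2^T,\qquad\eps^{-k}\leq2^T,\qquad(t/k)^k=(t/T)^k(T/k)^k\leq(2e)^T.
\label{eq-budget}
\end{equation}
The product of their $k$ lengths $\delta_p(\by)$ is also at most $2^T$. So the list of lengths, which determines the corresponding values $j_p$, has at most $4^T(\sum_{j\geq1}j^{-2})^k\leq8^T$ possibilities.

\emph{Step 4: indices of gaps of the second kind.} Put $V_0=\bw$. For $0\leq j\leq J$, let $A_j(i)$ be the number of positions of $\by$ before position $i$ that the embedding of $V_j$ does not use. This is a nondecreasing function of $i$ with values in $\{0,\ldots,t\}$.

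Consider a recorded gap $p$ of the second kind, and let $i$ be its first position in $\by$. If the gap is not hidden, then $w_{p+1}$ begins a run of $V_0$, and we give the gap the label $j=0$. If it is hidden, then it is witnessed by a run of some $V_j$, and we give it that label $j$. In either case, let $p'$ be the number of symbols of $V_j$ before the run in question. Then $i-1=p+A_0(i)=p'+A_j(i)$, so
\begin{equation*}
p=p'+A_j(i)-A_0(i).
\end{equation*}

List the $k$ gaps from left to right. The values $A_0(i)$ are nondecreasing along the list. So are the run numbers and the values $A_j(i)$ among the gaps with a fixed label $j$. The $k$ indices $p$ are therefore determined by the list of labels and three multisets of size $k$:
\begin{itemize}
\item the pairs $(j,\text{run number})$, drawn from at most $(J+1)r(\bx)\leq261(J+1)\Lambda t$ values;
\item the pairs $(j,A_j(i))$, drawn from $(J+1)(t+1)$ values;
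\item the numbers $A_0(i)$, drawn from $t+1$ values.
\end{itemize}
The first count uses that every $V_j$ is a subsequence of $\bx$. There are at most $(e(s+k)/k)^k$ multisets of size $k$ drawn from $s$ values. As $k\leq t$, the number of possible index sets is at most
\begin{equation*}
\big(C(J+1)^3\Lambda(t/k)^3\big)^k.
\end{equation*}
Since $J+1\leq C/\eps$ and $k<T$, this is at most $2^{CT}$ by~\eqref{eq-budget}. Multiplying the bounds of Steps 2--4 and summing over $0\leq k<T$ proves the lemma. \qed

\section{Conclusion}
\label{sec5}

For binary codes of distance $d$, we showed that the number of uniform reads needed in the worst case is $\Theta(t/d)$ and that the relative intersection number is $1-\Theta(d/t)$. Both statements hold for all $1\leq d\leq t\leq n$ under at most $t$ deletions, and for $t\leq n/20$ under exactly $t$ deletions. We did not optimize any constant. Our results do not determine $N(n,d,t)$ itself.

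It would be useful to know whether $O(t/d)$ reads can be decoded in polynomial time for codes that have an efficient deletion decoder. Our proof also relies on the binary alphabet, for which every gap consists of copies of a single symbol. We expect that the result does not.

\begin{conjecture}
For every fixed alphabet size $q\geq3$, the cumulative model satisfies $K_{1/3}(n,d,t)=\Theta_q(t/d)$ for all $1\leq d\leq t\leq n$.
\end{conjecture}

\appendices

\section{Proof of Lemmas~\ref{lm-growth} and~\ref{lm-mono}}
\label{app-a}

\begin{proof}[Proof of Lemma~\ref{lm-growth}]
It suffices to prove both claims for $|D_s|$, since the cumulative versions follow by summation.

The first claim is known (see~\cite{Liron}), and we include the short proof. We may assume that $\bz=\bu a\bv$ and $\bz'=\bu\bv$. Write $\bw\in D_s(\bz')$ as $\bw'\bw''$, where $\bw'$ is the longest prefix of $\bw$ that is a subsequence of $\bu$. Map $\bw$ to $\bw'a\bw''\in D_s(\bz)$. If two different sequences have the same image, then $\bw_1'a\bw_1''=\bw_2'a\bw_2''$ with, say, $|\bw_1'|<|\bw_2'|$. So $\bw_2'=\bw_1'a\mathbf{s}$ and $\bw_1''=\mathbf{s}a\bw_2''$ for some $\mathbf{s}$. The first symbol of $\bw_1''$ occurs in $a\mathbf{s}$. Appending it to $\bw_1'$ thus gives a subsequence of $\bu$, contrary to the choice of $\bw_1'$. Hence the map is injective.

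For the second claim, let $1\leq s\leq t$ and identify a subsequence with the set $U$ of positions that its embedding does not use. A set $U$ arises in this way exactly when, for each position $i\notin U$, the maximal interval of $U$ ending at $i-1$ contains no copy of $z_i$. This property survives the addition to $U$ of any $i$ with $z_i\neq z_{i+1}$ and $i-1,i,i+1\notin U$. If $|U|=s-1$, there are at least $r(\bz)-1-3(s-1)\geq r(\bz)-3t$ such $i$. Each set of size $s$ is obtained at most $s\leq t$ times, and the claim follows.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lm-mono}]
In the cumulative model $G_s(\bz)$ is nondecreasing in $s$. Consider the exact model and put $m=|\bz|$. Then $t\leq0.13m$ and $m\geq1560$. If $r(\bz)\geq4t$, then Lemma~\ref{lm-growth} shows that $G_s(\bz)$ is nondecreasing for $s\leq t$. So assume that $r(\bz)<0.52m$.

Choose a subsequence of $\bz$ uniformly among those of all lengths, and let $S$ be its number of deletions. Consider a run $a^k$ with $k\geq2$. If the embedding avoids the first position of the run, it avoids the whole run. Otherwise, condition on the prefix embedded up to and including that position. For $0\leq i<k$, form the class of continuations that consist of $a^i$ followed by either nothing or a sequence beginning with $\oa$. These $k$ classes have equal size, and class $i$ leaves $k-1-i$ positions of the run unused. All other continuations begin with $a^k$, and changing their $k$-th symbol injects them into class $k-1$. The expected number of unused positions in the run is therefore at least $\binom k2/(k+1)\geq(k-1)/3$.

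Summing over the runs gives $\E S\geq(m-r(\bz))/3>0.16m$. As $S\leq m$, we get $\Pr(S\geq0.15m)\geq0.01$.

Let $1\leq s\leq t$, and suppose that $\lambda=G_s(\bz)/G_{s-1}(\bz)<1$. By Proposition~\ref{prp-chase}, $G_{i+1}(\bz)\leq\lambda G_i(\bz)$ for all $i\geq s$. Hence
\begin{equation*}
0.01\leq\Pr(S\geq0.15m)\leq\lambda^{0.02m}\Pr(S\geq s)\leq\lambda^{0.02m}.
\end{equation*}
So $G_{s-1}(\bz)\leq e^{231/m}G_s(\bz)$ for all $s\leq t$. We have $e^{231/m}\leq5/4$ and $e^{231t/m}\leq e^{31}$, so the lemma holds with $\theta=e^{31}$.
\end{proof}

\section{Proof of Lemma~\ref{lm-regular}}
\label{app-b}

\emph{Step 1: tails are short.} In the cumulative model we claim that, for every $h\geq1$,
\begin{equation}
\Pr(|\bx^\circ|\geq h)\leq8/h.
\label{eq-tail}
\end{equation}
A nonempty tail is a suffix $\bz$ of $\bx$ consisting of whole runs. Let $f(\bz)$ be its number of subsequences. At least $f(\bz)/2$ of them are empty or begin with $z_1$. If $\bv$ is one of these and the read $\bw$ has tail $\bz$, then $\bw\bv\in\cB(\bx)$. We can recover $\bw$ from $\bw\bv$ as the longest prefix that embeds before $\bz$. Hence $\Pr(\bx^\circ=\bz)\leq2/f(\bz)$. Now $f(\bz)>|\bz|$, and $f$ at least doubles when two runs are prepended. Summing over the tails of length at least $h$ gives~\eqref{eq-tail}.

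It follows that, in both models, $W$ fails to cover $\bx$ with probability at most $32/n\leq0.008$.

\emph{Step 2: one read witnesses a run with constant probability.} Let $i>1$ be the first position of a run of $\bx$, with $i\leq L+t$ in the exact model. Every hidden gap starts at such a position. Put $a=x_i$. For $\bw\in\cB(\bx)$, let $\bu$ be its longest prefix that is a subsequence of $x_1\cdots x_{i-1}$. We divide $\cB(\bx)$ into four classes.
\begin{enumerate}
\item $\bw=\bu a\bz$, where $\bu$ is empty or ends with $\oa$. Then a run of $\bw$ starts at position $i$. Call this class $\mathcal{A}$.
\item $\bw=\bu\oa\bz$. Since $x_{i-1}=\oa$, the embedding of $\bu$ ends at position $i-1$. So $\bw\mapsto\bu a\bz$ injects this class into $\mathcal{A}$.
\item $\bw=\bu a\bz$, where $\bu$ ends with $a$. The embeddings of $\bu a$ and $\bu\oa a$ both end at position $i$. The reads with prefix $\bu\oa a$ lie in $\mathcal{A}$, and different $\bu$ give disjoint sets of them. By~\eqref{eq-prefix} and Lemma~\ref{lm-mono}, this class has at most $\frac54|\mathcal{A}|$ elements.
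\item $\bw=\bu$, which occurs only in the cumulative model. By~\eqref{eq-tail}, at most $|\cB(\bx)|/2$ of these reads have a tail of length at least $16$. Each of the others is empty or ends in one of the $15$ runs before position $i$. Fix one of these $16$ options. Appending one symbol from each later run, up to and including the run at $i$, is then an injection into $\mathcal{A}$.
\end{enumerate}
Thus $|\cB(\bx)|/2\leq(1+1+\frac54+16)|\mathcal{A}|$. A uniform read therefore lies in $\mathcal{A}$ with probability at least $1/40$.

\emph{Step 3: conclusion.} Condition on $W$. Its hidden gaps have total length at most $t$, and each is unwitnessed with probability at most $(39/40)^J\leq\eps/1000$. By Markov's inequality, the unwitnessed ones have total length more than $\eps t$ with probability at most $0.001$. The same holds in the mirror direction. Together with Step 1, the probability that $W$ is not regular for $\bx$ is at most $0.008+0.002=0.01$. \qed

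\end{document}
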